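# Maximum likelihood estimation of genewise variance: collapse in the two-way nonparametric model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Neyman–Scott problem with $I$ replications, maximum likelihood underestimates the variance by the factor $(I-1)/I$. We ask what it does in the two-way nonparametric model of Fan, Feng and Niu, where the variance is a function of intensity. For every $I\ge2$ and every continuous positive variance function, the sieve maximum likelihood estimator collapses toward zero, and we find the exact law of the collapse. At the low end it estimates a multiple of the rank of the variance. For a constant variance and two replications, its values converge in distribution to a discrete law with atoms $\exp\{-(2\pi+o(1))\sqrt n\}$. The same law reappears for every Lipschitz variance function as $I\to\infty$, on an exponentially small fraction of spots whose asymptotic size we compute. The resulting $z$-statistics have null tail $1/(2z^2)$, whatever the variance function and the number of replications.

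## 1. Introduction

A microarray measures thousands of genes but replicates each only a few times. The variances used to test for differential expression must therefore be learned by pooling across genes. Fan, Feng and Niu (2010) pool through the observed intensity. With $Y_{gi}$ the log-ratio and $X_{gi}$ the log-intensity of replication $i$ of gene $g$, their two-way nonparametric model is
$$Y_{gi}=\alpha_g+\sigma(X_{gi})\epsilon_{gi},\qquad g=1,\dots,N,\quad i=1,\dots,I, \tag{1}$$
with unrestricted gene effects $\alpha_g$. We work in their benchmark case, with independent intensities and independent standard normal errors.

When $\sigma$ is known to be constant, (1) is the example of Neyman and Scott (1948), in which the maximum likelihood estimator (MLE) converges to $(I-1)\sigma^2/I$. A degrees-of-freedom correction repairs this. Fan, Feng and Niu estimate $\sigma^2(\cdot)$ by moments and do not study its MLE. This leaves the question of Neyman and Scott open for their model: *what does the MLE of the variance function converge to?*

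Earlier work treats related questions. Carroll and Wang (2008) and Wang, Ma and Carroll (2009) correct the bias of naive estimators when the variance depends on the unobserved mean; Nandy, Ling and Ignatiadis (2026) give a recent account of that literature. For finite-dimensional parameters, Hahn and Newey (2004) derive and remove the incidental parameter bias of order $1/I$. Heteroscedastic likelihoods can be unbounded when the mean interpolates an observation [Crisp and Burridge (1994)], and Wong-Toi et al. (2024) study the corresponding overfitting in overparameterized regression. In our setting the likelihood is bounded and the variance function has only $o(\sqrt N)$ parameters. We know of no earlier description of the limit.

One might expect the limit to be a shrunken version of $\sigma^2(\cdot)$. A rough count shows why it is not. Lower the fitted variance to order $p$ on a set of intensities of probability $p$. The log-likelihood per gene gains order $p\log(1/p)$ from the normalizing constant. If one replication of a gene falls in the set, the fitted $\alpha_g$ follows it at bounded cost. Two replications cost order $1/p$, but occur with probability of order $p^2$. The total cost is $O(p)$, so the move pays for small $p$, and it can be repeated at ever smaller scales.

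Section 2 describes the limit that results. Section 3 gives a numerical comparison, and Section 4 derives the consequence for gene selection. Section 5 summarizes and lists what remains open. The regularity conditions and all proofs are in the Appendix.

## 2. Maximum likelihood estimator of genewise variance

### 2.1. Existence and limit

Put the intensities on their quantile scale, so that $X$ is uniform on $[0,1]$. Write $s=\sigma^2$, $s_0=\min s$ and $s_1=\max s$. After the gene effects are profiled out, maximizing the likelihood over a candidate variance function $v$ amounts to minimizing
$$J_N(v)=\frac1{NI}\sum_{g=1}^N\Big\{\sum_{i=1}^I\log v(X_{gi})+Q_g(v)\Big\},\qquad Q_g(v)=\min_a\sum_{i=1}^I\frac{(Y_{gi}-a)^2}{v(X_{gi})}.$$
Divide $[0,1]$ into $k$ equal bins. The sieve MLE $\hat v$ is any minimizer of $J_N$ among positive functions that are constant on each bin. Let $\hat\omega_N$ be the law of $(s(X),\hat v(X))$ for a new uniform $X$, given the data.

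Let $\mathcal P$ be the set of laws of pairs $(S,V)$ with $S$ distributed as $s(X)$, $V>0$ and $\mathrm E|\log V|<\infty$. For independent copies $(S_i,V_i)$ from $\omega\in\mathcal P$, define
$$U=\Big(\sum_{j=2}^I\frac1{V_j}\Big)^{-1},\qquad J(\omega)=\mathrm E\log V_1+\mathrm E\frac{S_1}{V_1+U}. \tag{2}$$
We write $J(v)$ when $\omega$ is the law of $(s(X),v(X))$. With $w_i=1/v(X_{gi})$, we have $Q_g=\sum_{i<j}w_iw_j(Y_{gi}-Y_{gj})^2/\sum_l w_l$, and hence $\mathrm EJ_N(v)=J(v)$.

Let $\mathcal M$ be the set of minimizers of $J$ over $\mathcal P$, and let $d$ be the Prokhorov distance between laws of $(S,\log V)$.

**Theorem 1.** *Assume conditions 1 and 2 in the Appendix, and let $k\to\infty$.*

*(a) If $\liminf k^2\log N/N>I(I-1)$, the likelihood is unbounded with probability tending to one.*

*(b) If $\limsup k^2\log N/N<I(I-1)$, then $\hat v$ exists with probability tending to one. The set $\mathcal M$ is nonempty and compact, and $d(\hat\omega_N,\mathcal M)\to0$ in probability.*

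Part (b) covers the usual choice $k\asymp N^{1/3}$. For $I\ge3$, the averages over the same bins of the synthetic variables $Z_{gi}$ of Fan, Feng and Niu are uniformly consistent, by Chebyshev's inequality. The behavior described below is therefore not caused by a shortage of data in the bins.

### 2.2. Collapse of the small variances

Let $F_\omega(t)=\mathrm P(V\le t)$ under $\omega$.

**Theorem 2.** *Under the regularity conditions in the Appendix,*
$$\lim_{t\downarrow0}\ \sup_{\omega\in\mathcal M}\left|\frac{F_\omega(t)}t-\frac1{2(I-1)s_0}\right|=0. \tag{3}$$
*Every $\omega\in\mathcal M$ couples $S$ and $V$ in increasing order. If $\mathrm P(S=a)>0$, the law of $V$ given $S=a$ is purely atomic. It has finitely many atoms if $a>s_0$, and infinitely many, accumulating only at zero, if $a=s_0$.*

No true variance lies below $s_0$. Yet for small fixed $t$, a fraction close to $t/\{2(I-1)s_0\}$ of the fitted variances lies below $t$, with probability tending to one.

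Suppose that $s(X)$ has a continuous distribution, and let $r(x)=\mathrm P\{s(X)\le s(x)\}$ be the rank of the variance at $x$. Monotone coupling gives $F_\omega(v-)\le r(x)\le F_\omega(v)$ at each support point $(s(x),v)$. By Theorems 1 and 2 and the portmanteau theorem, for every $\varepsilon>0$ there is $r_0>0$ such that
$$\operatorname{Leb}\left\{x:\ r(x)\le r_0,\ \left|\frac{\hat v(x)}{2(I-1)s_0\,r(x)}-1\right|\ge\varepsilon\right\}\stackrel{P}{\longrightarrow}0 .$$
Thus, at the low end, the MLE estimates a multiple of the rank.

**Remark 1.** Smoothness of the candidates does not prevent the collapse. Take increasing compact classes of positive continuous functions whose union is uniformly dense. On each class $J_N\to J$ uniformly, and the minima of $J$ over the classes decrease to $\min_{\mathcal P}J$, by the approximation in the proof of Theorem 1. By Lemma 1, $d(\hat\omega_N,\mathcal M)\to0$ also holds for these sieves when they grow slowly enough.

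### 2.3. Two replications

Let $I=2$ and $s\equiv1$, so that the data are those of Neyman and Scott. The criterion depends only on the law $\mu$ of $V$:
$$J(\mu)=\int\log v\,\mu(dv)+\iint\frac{\mu(du)\,\mu(dv)}{u+v}. \tag{4}$$

**Theorem 3.** *The functional (4) has a unique minimizer $\mu_\star$. It has the form $\mu_\star=\sum_{n\ge1}p_n\delta_{v_n}$, with all $p_n>0$ and $v_1>v_2>\cdots$. As $n\to\infty$,*
$$\log v_n\sim-2\pi\sqrt n,\qquad \sum_{j\ge n}p_j\sim v_n/2 .$$

The intensities here are independent of the responses. Merely allowing the variance to depend on them replaces the classical limit $1/2$ by infinitely many variance levels. We write $J_\star$ for the minimum of (4).

### 2.4. Many replications

The law $\mu_\star$ also governs general variance functions when $I$ is large. Put $h_j=\mathrm E\,s(X)^{-j}$ and $\kappa=s_0h_1\in(0,1]$. Call a value of $V$ *collapsed* if it is below $s_0/4$, and *regular* otherwise.

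**Theorem 4.** *Suppose that $s$ is positive and Lipschitz. For each $I$, take any $\omega\in\mathcal M$, and let $p$ be the probability that $V$ is collapsed. As $I\to\infty$:*

*(a) $V=S-1/(h_1I)+o(1/I)$, uniformly on the regular part of the support;*

*(b) $p\sim I^{-1}\exp\{-\kappa(I-1)-s_0h_2/h_1-1-J_\star\}$;*

*(c) given that $V$ is collapsed, $V/(Is_0p)$ converges in distribution to $\mu_\star$.*

Part (a) is the familiar bias of order $1/I$, and for constant $s$ it recovers the Neyman–Scott factor. By part (b), the collapsed fraction is smaller than every power of $1/I$, so expansions in such powers cannot detect it.

## 3. A numerical comparison

The effect is already present with few bins. Take $I=2$, $s\equiv1$ and $k=25$. Direct evaluation of (4) gives the following values.

| Candidate $v$ | $J(v)$ |
|---|---|
| $1$ on every bin (the truth) | 0.5000 |
| $0.5$ on every bin (the Neyman–Scott limit) | 0.3069 |
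| $0.56$ on 24 bins and $0.02$ on one bin | 0.2822 |

The last candidate understates the variance fiftyfold on 4% of the spots. With $N=2000$ genes, its expected log-likelihood exceeds that of the best constant by about 49.

## 4. Application to gene selection

A main use of the variance function is to replace the $t$-test by a $z$-test. Apply the degrees-of-freedom correction $\tilde v=I\hat v/(I-1)$, and form the weighted statistics
$$z_g=\sum_{i=1}^I\frac{Y_{gi}}{\tilde v(X_{gi})}\Big/\Big\{\sum_{i=1}^I\frac1{\tilde v(X_{gi})}\Big\}^{1/2}.$$
With the true variances in place of $\tilde v$, these are standard normal when $\alpha_g=0$. Suppose that the proportion of such null genes is bounded away from zero, and let $R_N(z)$ be the fraction of them with $|z_g|>z$.

**Theorem 5.** *Under the regularity conditions in the Appendix, for every $\varepsilon>0$ there is $z_0$ such that, for each fixed $z\ge z_0$,*
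$$\mathrm P\{|2z^2R_N(z)-1|>\varepsilon\}\to0 .$$
*If all $\alpha_g=0$, the procedure of Benjamini and Hochberg (1995), applied to the normal $p$-values at any fixed level, has false discovery rate tending to one.*

The tail $1/(2z^2)$ is half that of Student's $t$ with two degrees of freedom. It depends on neither $\sigma(\cdot)$ nor $I$, although the threshold $z_0$ does.

## 5. Summary

In the two-way nonparametric model, the Neyman–Scott inconsistency cannot be removed by rescaling. The MLE places variances near zero according to (3). With many replications the collapse is exponentially rare and has the universal shape $\mu_\star$.

We have proved that $\mathcal M$ is a single law only in the setting of Theorem 3. The other results hold uniformly over $\mathcal M$ and do not need uniqueness. We have not treated correlated errors or dependent intensities. Some variation of intensity within genes is necessary: if all replications of a gene share one intensity, each bin is a separate classical Neyman–Scott problem.

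## Appendix

We use the following regularity conditions.

1. The $X_{gi}$ are independent and uniform on $[0,1]$. The $\epsilon_{gi}$ are independent standard normal variables, independent of the intensities. The $\alpha_g$ are nonrandom, and $I\ge2$ is fixed as $N\to\infty$.
2. The function $s=\sigma^2$ is continuous and positive on $[0,1]$.
3. $k\to\infty$ and $\limsup k^2\log N/N<I(I-1)$.

Constants $c$, $C$ and $L$ depend only on $s$ and $I$. Supports are taken in $[s_0,s_1]\times(0,\infty)$ or in $(0,\infty)$. We write $F=F_\omega$.

**Lemma 1.** *The functional $J$ is bounded below and has weakly compact sublevel sets. Hence $\mathcal M$ is nonempty and compact, and $J(\omega_n)\to\min J$ implies $d(\omega_n,\mathcal M)\to0$.*

*Proof.* Let $A=\mathrm E\{S_1/(V_1+U)\}$ be finite. Since $U\le V_2$, we have $A\ge s_0F(t)^2/(2t)$, so $\mathrm P(AV\le t)\le(2t/s_0)^{1/2}$. Also,
$$J=\mathrm E\log(AV)+A-\log A .$$
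Thus $J$ is bounded below. On a sublevel set, $A$ is bounded away from $0$ and $\infty$, $\log_-V$ is uniformly integrable, and $\mathrm E\log_+V$ is bounded. This gives tightness. Closedness follows from uniform integrability and Fatou's lemma. ∎

For $\omega\in\mathcal M$, define
$$T=U^2\sum_{j=2}^I\frac{S_j}{V_j^2}\le s_1,\qquad \Phi(a,v)=\log v+\mathrm E\frac{a+T}{v+U}.$$
Here $U$ is the fitted variance, and $T$ the true variance, of the weighted mean of replications $2,\dots,I$.

**Lemma 2.** *Let $\omega\in\mathcal M$, and let $(a,v)$ be in its support.*

*(i) The point $v$ minimizes $\Phi(a,\cdot)$ on $(0,\infty)$. In particular,*
$$\mathrm E\frac{(a+T)v}{(v+U)^2}=1. \tag{5}$$

*(ii) If $(a',v')$ is in the support and $a'<a$, then $v'\le v$. Hence $\mathrm P(S<a)\le F(v)$.*

*(iii) We have $v\le2s_1$ and $\mathrm P(U\le v)\le4v/s_0$. For all $t>0$, $F(t)\le4t/s_0$ and $\mathrm P(U\le t)\le Ct$.*

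*(iv) There is $L$ such that the support of $V$ meets $[t/L,t]$ for every $t\le s_0/4$.*

*Proof.* (i) Let $q_I$ be the expectation of $Q_g$ given true and fitted variances $(S_i,V_i)_{i\le I}$. It is symmetric, and $IJ(\omega)=I\,\mathrm E\log V+\mathrm Eq_I$. The updating formula for a weighted sum of squares gives
$$q_I=q_{I-1}+\frac{S_1+T}{V_1+U},$$
where $q_{I-1}$ involves only replications $2,\dots,I$.

Obtain $\omega'$ from $\omega$ by replacing $V$ with a constant $v'$ on a small neighborhood of $(a,v)$. We have $q_I\le2s_1\sum_{i<j}(V_i+V_j)^{-1}$ and $\mathrm E_\omega(V_1+V_2)^{-1}<\infty$. So $J((1-\varepsilon)\omega+\varepsilon\omega')$ is a polynomial in $\varepsilon$ with finite coefficients. Its derivative at zero is $\int\Phi\,d(\omega'-\omega)$, which must be nonnegative. Shrinking the neighborhood and using the continuity of $\Phi$ gives $\Phi(a,v')\ge\Phi(a,v)$.

(ii) By (i), $\Phi(a,v)+\Phi(a',v')\le\Phi(a,v')+\Phi(a',v)$. That is,
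$$(a-a')\,\mathrm E\{(v+U)^{-1}-(v'+U)^{-1}\}\le0,$$
which forces $v'\le v$.

(iii) The left side of (5) is at most $2s_1/v$ and at least $s_0\mathrm P(U\le v)/(4v)$. Since $U\le V_2$, we get $F(v)\le4v/s_0$ on the support of $V$, and hence everywhere. The last bound follows from $U\ge\min_{j\ge2}V_j/I$.

(iv) Suppose that the support of $V$ misses $[v/L,v/2]$, with $L>2$. Then almost surely $U<v/L$ or $U>v/(2I)$. The inequality $\Phi(a,v)\le\Phi(a,v/L)$ and (iii) give
$$\log L\le2s_1\mathrm E\frac{v}{(v/L+U)(v+U)}\le2s_1\Big\{\frac{\mathrm P(U<v/L)}{v/L}+v\,\mathrm E\Big[U^{-2};U>\frac v{2I}\Big]\Big\}\le C,$$
with $C$ free of $L$. So for $L$ large, each support point $v$ has another in $[v/L,v/2]$. Iterate from the largest support point, which is at least $s_0/4$ by (iii). ∎

Equation (5) holds only on the support of $V$, which may be discrete, so a Tauberian theorem does not apply to it directly. The next lemma uses global minimality to close this gap. Let $K(x)=e^x/(1+e^x)^2$ be the logistic density.

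**Lemma 3.** *Let $m$ be a nonnegative measure on $\mathbb R$ with $\sup_xm[x,x+1]<\infty$. Let $\psi\ge0$ satisfy $\psi'=1-K*m$. Suppose that the zero set of $\psi$ contains the support of $m$ and meets every interval of some fixed length. Then $\psi\equiv0$ and $m$ is Lebesgue measure.*

*Proof.* Choose a right-continuous $D$ with $dD=dx-dm$. Then $|D(x)-D(y)|\le C(1+|x-y|)$, and we can fix the additive constant so that $\psi=K*D$. The function $\psi$ is Lipschitz and its zeros have bounded gaps, so it is bounded. Since $D-K*D$ is bounded, so is $D$.

For zeros $a<b$ of $\psi$, integration by parts and the oddness of $K'$ give
$$\int_a^b\psi\,dx=\int_{(a,b]}\psi\,dD=-\int_a^bD\,(K'*D)\,dx=-\int_a^b\!\!\int_{y\notin[a,b]}D(x)K'(x-y)D(y)\,dy\,dx. \tag{6}$$
The right side is bounded uniformly in $a$ and $b$, since $\int|tK'(t)|\,dt<\infty$. Hence $\psi$ is integrable and, being Lipschitz, tends to zero at $\pm\infty$.

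The Fourier transform of $K$ is $\pi\xi/\sinh\pi\xi$, which has no zeros. For such a kernel, the Wiener–Pitt theorem states that a bounded, slowly decreasing $g$ with $K*g\to0$ at $+\infty$ satisfies $g\to0$ there [Korevaar (2004), Chapter II]. Both $-D(x)$ and $D(-x)$ are slowly decreasing, because $D(x)-x$ is nonincreasing. Thus $D\to0$ at $\pm\infty$.

By dominated convergence, the right side of (6) now tends to zero as $a\to-\infty$ and $b\to\infty$. So $\psi=K*D\equiv0$. The translates of $K$ span a dense subspace of $L^1$ by Wiener's theorem, and therefore $D=0$. ∎

**Proof of Theorem 1.** *Existence.* Call a bin *bad* if no gene has two replications in it. If an occupied bin is bad, letting $v\to0$ on it keeps every $Q_g$ bounded and sends $J_N$ to $-\infty$. If no bin is bad, put $\Delta=\min_{g,\,i<j}(Y_{gi}-Y_{gj})^2$, which is almost surely positive. Then
$$NIJ_N(v)\ge\log\max v+(NI-1)\log\min v+\Delta/(2\min v),$$
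so the minimum is attained.

A given bin is bad with probability $(1-\theta)^N$, where $\theta=\binom I2k^{-2}\{1+O(1/k)\}$. The expected number of bad bins tends to $0$ in case (b) and to $\infty$ in case (a). Multinomial counts are negatively associated, so the variance of this number is at most its mean. In case (a), a bad bin therefore exists with probability tending to one. Also with probability tending to one, all bins are occupied if $k\le N^{2/3}$, and the bin containing $X_{11}$ is bad if $k>N^{2/3}$. This proves (a) and the existence claim in (b).

From now on $k^2=o(N)$, and all bounds hold with probability tending to one.

*Upper bound on $\hat v$.* The likelihood equations say that $\hat v$ is the bin average of $(Y_{gi}-\hat\alpha_g)^2$, where $\hat\alpha_g$ is the weighted mean. In particular,
$$N^{-1}\sum_gQ_g(\hat v)=I. \tag{7}$$
Moreover, $(Y_{gi}-\hat\alpha_g)^2\le2s_1\sum_j\epsilon_{gj}^2$. By Chebyshev's inequality and a union bound, all bin counts and all bin totals of $\sum_j\epsilon_{gj}^2$ are within a factor two of their means. Hence $\hat v\le8Is_1$.

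*Lower tail of $\hat v$.* For a union $A$ of $j\ge1$ bins, put
$$\Gamma(A)=N^{-1}\sum_g\max\{(Y_{gi}-Y_{gl})^2:X_{gi},X_{gl}\in A\},$$
with an empty maximum equal to zero. We claim that $\Gamma(A)\ge c(j/k)^{24}$ for all such $A$.

The number of genes with $X_{g1},X_{g2}\in A$ and $(Y_{g1}-Y_{g2})^2\ge2s_0$ is binomial with mean at least $0.3Nj^2/k^2$. It falls below half its mean with probability at most $\exp(-cNj^2/k^2)$. There are at most $k^j$ sets of $j$ bins, so a union bound proves the claim when $k<N^{1/3}$ or $j\ge\sqrt k$. In the remaining case, no bin is bad and $\mathrm P(\Delta<N^{-3})=O(N^{-1/2})$, so
$$\Gamma(A)\ge N^{-4}\ge k^{-12}\ge(j/k)^{24}.$$

For $A=\{\hat v\le t\}$, (7) gives $I\ge\Gamma(A)/(2t)$. Therefore
$$\operatorname{Leb}\{\hat v\le t\}\le Ct^{1/24}\qquad\text{for all }t>0. \tag{8}$$

*Convergence.* Fix a small $\delta>0$. Since $Q_g$ decreases in $v$, (8) and the bound on the bin counts give
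$$J_N(\hat v\vee\delta)\le J_N(\hat v)+C\delta^{1/24}.$$
On step functions with values in $[\delta,8Is_1]$, the $g$th summand of $J_N$ and its Lipschitz constant in the supremum norm are at most $C_\delta(1+\sum_i\epsilon_{gi}^2)$. This class has $\eta$-nets of size $(C/\eta)^k$. As $k=o(N)$, Bernstein's inequality shows that $\sup|J_N-J|\to0$ in probability on the class.

Take $\omega\in\mathcal M$. By Lemma 2(ii), it is the quantile coupling of its marginals. The map
$$\varrho(x)=\operatorname{Leb}\{y:s(y)<s(x)\}+\operatorname{Leb}\{y\le x:s(y)=s(x)\}$$
preserves Lebesgue measure, and $s(x)$ is almost everywhere the $\varrho(x)$-quantile of $S$ [Ryff (1970)]. So $\omega$ is the law of $(s(X),v^*(X))$ with $v^*=F^{-1}\circ\varrho$. By Lemma 2(iii), $v^*\le2s_1$ and $J(v^*\vee\delta)\le\min J+C\delta$.

The bin averages of $v^*\vee\delta$ converge to it in $L^1$, and their values of $J$ converge too. Comparing $\hat v$ with these averages gives
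$$J(\hat v\vee\delta)\le\min J+C\delta^{1/24}+o_P(1).$$
By (8), truncation at $\delta$ changes $\hat\omega_N$ by at most $C\delta^{1/24}$ in total variation. Let $\delta\to0$ and apply Lemma 1. ∎

**Proof of Theorem 2.** Take any $\omega_n\in\mathcal M$ and $\lambda_n\to0$. Under $\omega_n$, define the rescaled measures
$$\mu_n(A)=\lambda_n^{-1}\mathrm P(V\in\lambda_nA),\qquad \nu_n(A)=\lambda_n^{-1}\mathrm E[s_0+T;\ U\in\lambda_nA].$$
Both give $(0,t]$ mass at most $Ct$. Along a subsequence, $\mu_n\to\mu$ vaguely, and no mass escapes to zero. For (3) it suffices to show that $\nu:=2(I-1)s_0\mu$ is Lebesgue measure.

By Lemma 2(ii) and (iii), a support point $(a,v)$ satisfies $\mathrm P(S<a)\le4v/s_0$. Since $s$ is continuous,
$$a\to s_0\quad\text{as }v\to0,\text{ uniformly over }\mathcal M. \tag{9}$$

We first show that $\nu_n\to\nu$ vaguely. The probability that two of $V_2,\dots,V_I$ are below $\lambda_n^{2/3}$ is $o(\lambda_n)$. Outside this event, $U=O(\lambda_n)$ occurs exactly when a single $V_j$ is $O(\lambda_n)$. In that case $U/V_j\to1$ and, by (9), $T\to s_0$, both uniformly. Summing over the $I-1$ choices of $j$ gives, for continuous $\varphi$ with compact support in $(0,\infty)$,
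$$\int\varphi\,d\nu_n=2(I-1)s_0\int\varphi\,d\mu_n+o(1).$$

Let $\Phi_n$ be the function $\Phi$ of $\omega_n$. The bound $\nu_n(0,t]\le Ct$ now gives, locally uniformly in $v>0$,
$$\Phi_n(s_0,\lambda_nv)-\Phi_n(s_0,\lambda_n)\longrightarrow\Psi(v):=\log v+\int\Big(\frac1{v+u}-\frac1{1+u}\Big)\nu(du). \tag{10}$$
Replacing $s_0$ by $a$ changes the left side by $O(a-s_0)$, because $\mathrm P(U\le t)\le Ct$. By (9) and Lemma 2(i), every limit in $(0,\infty)$ of support points of $\mu_n$ therefore minimizes $\Psi$. These limits include the support of $\nu$, and by Lemma 2(iv) they meet every interval $[t/L,t]$.

Let $m$ be the image of $\nu(du)/u$ under the logarithm, and put $\psi(x)=\Psi(e^x)-\min\Psi$. Then $m[x,x+1]\le C$ and $\psi'=1-K*m$. Lemma 3 shows that $\Psi$ is constant and $\nu(du)=du$. This proves (3).

Monotone coupling is Lemma 2(ii). For discreteness we use analyticity, as Smith (1971) did for channel inputs and Ewerhart (2015) did for contest equilibria, whose atoms also accumulate at zero. The function $\Phi(a,\cdot)$ is real analytic and tends to infinity at infinity. Its minimizers therefore form a bounded set that can accumulate only at zero. If $a>s_0$, (9) excludes support points near zero. If $\mathrm P(S=s_0)>0$, every support point with $a>s_0$ has $v\ge s_0\mathrm P(S=s_0)/4$. All smaller values of $V$ then belong to $S=s_0$, and by (3) there are infinitely many. ∎

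**Proof of Theorem 3.** *Uniqueness.* Put $\Phi_\mu(v)=\log v+2\int(v+u)^{-1}\mu(du)$. For laws with finite $J$,
$$J(\mu')-J(\mu)=\int\Phi_\mu\,d(\mu'-\mu)+\int_0^\infty\Big\{\int e^{-tv}(\mu'-\mu)(dv)\Big\}^2dt. \tag{11}$$
So a law of finite $J$ that is supported on the minimizers of its own $\Phi_\mu$ is the unique minimizer of $J$. Lemmas 1 and 2 supply such a law, $\mu_\star$. Theorem 2 gives its atomic form and the relation $\sum_{j\ge n}p_j\sim v_n/2$. Optimality under rescaling of $V$ shows that the double integral in (4) equals one. Hence $c_\star:=\min\Phi_{\mu_\star}=J_\star+1$.

*A factorization.* On $\mathbb C\setminus(-\infty,0]$, define
$$f(z)=\log z-c_\star+2\sum_j\frac{p_j}{z+v_j}.$$
This function is nonnegative on $(0,\infty)$ and vanishes to at least second order at each $v_j$. The limit in (10) is zero, so Lemma 2(iv) gives $f(t)\to0$ as $t\downarrow0$.

The function $zf(z)/(1+z)^2$ is bounded in the right half-plane, so the Blaschke condition gives $\sum v_j<\infty$. Let $B(z)=\prod_j(z-v_j)/(z+v_j)$, and note that $B(-z)=1/B(z)$. We claim that
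$$H(z):=\frac{f(z)}{B(z)^2}=\log z-c_\star+\int_0^\infty\frac{1-B(u)^2}{z+u}\,du. \tag{12}$$
This is an analog of the remainder formula for rational interpolation of Markov functions [Stahl and Totik (1992)].

To prove it, let $B_n$ be the $n$th partial product, put $r_n=B_n^{-2}$, and consider
$$f(z)r_n(z)-\Big\{\log z-c_\star+\int_0^\infty\frac{1-r_n(-u)}{z+u}\,du+2\sum_j\frac{p_jr_n(-v_j)}{z+v_j}\Big\}. \tag{13}$$
Let $\mathcal R$ be the span of $(z-v_j)^{-1}$ and $(z-v_j)^{-2}$ for $j\le n$. It contains $r_n-1$ and $\sum_jp_j\{r_n(z)-r_n(-v_j)\}/(z+v_j)$. By partial fractions, the integral in (13) equals $\{r_n(z)-1\}\log z$ plus an element of $\mathcal R$. So (13) belongs to $\mathcal R$. It is also analytic at $v_1,\dots,v_n$, because of the double zeros of $f$, and so it vanishes.

Now let $n\to\infty$. We have $r_n(-u)\downarrow B(u)^2$ and $0\le1-B(u)^2\le\min(1,C/u)$. Also, $r_n(-v_j)$ is zero for $j\le n$ and at most one otherwise. Dominated convergence gives (12).

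*The size of $B$.* In the upper half-plane, (12) gives
$$\operatorname{Im}H(z)=\int_0^\infty\frac{B(u)^2\operatorname{Im}z}{|z+u|^2}\,du>0 .$$
The function $G=2\pi\mathrm i-f$ has $\operatorname{Im}G>\pi$ there. Any analytic map $g$ of the upper half-plane into itself satisfies [Aronszajn and Donoghue (1956)]
$$\log g(z)=\log|g(\mathrm i)|+\frac1\pi\int_{\mathbb R}\Big(\frac1{t-z}-\frac t{1+t^2}\Big)\arg g(t+\mathrm i0)\,dt .$$

Take boundary values from above. At $-u<0$, away from the poles, $\operatorname{Im}f=\pi$, so $G=-\bar f$ and $H=B(u)^2f$. Hence $\arg H+\arg G=\pi$ and $|HG|=B(u)^2|G|^2$ there. At almost every $t>0$, the sum of the arguments is $\pi/2+\arctan\{f(t)/(2\pi)\}$. A constant argument $\pi$ on all of $\mathbb R$ contributes only $\mathrm i\pi$ to the representation. Adding the representations of $H$ and $G$ and taking real parts, we obtain
$$2\log|B(u)G(-u)|=\text{const}-\int_0^\infty\Big(\frac1{t+u}-\frac t{1+t^2}\Big)\Big\{\frac12-\frac1\pi\arctan\frac{f(t)}{2\pi}\Big\}dt .$$
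Since $f(0+)=0$,
$$-\log|B(u)|=\{\tfrac14+o(1)\}\log(1/u)+\log|G(-u)|\qquad(u\downarrow0). \tag{14}$$

The positive harmonic function $\log(|G|/\pi)$ dominates the Poisson integral of its boundary values. The bound $F(t)\le4t$ gives $|G(\mathrm i\lambda)|=O(\log(1/\lambda))$ as $\lambda\downarrow0$. Therefore
$$\int_\lambda^{2\lambda}\log|G(-u)|\,\frac{du}u=O(\log\log(1/\lambda)). \tag{15}$$

*Counting the atoms.* Let $n(y)=\#\{j:v_j>e^{-y}\}$ and $\ell(x)=\log|\coth(x/2)|$, for which $\int_{\mathbb R}\ell=\pi^2/2$. By (14) and (15), as $y\to\infty$,
$$\int_{\mathbb R}n(y+x)\ell(x)\,dx=-\int_{e^{-y}}^\infty\log|B(u)|\,\frac{du}u\sim\frac{y^2}8 .$$
Since $n(\cdot)$ is nondecreasing, $n(y)\int_{-M}^\infty\ell\le\int n(y+M+x)\ell(x)\,dx$ for every $M$. Hence $\limsup n(y)/y^2\le1/(4\pi^2)$. In turn,
$$\int n(y-M+x)\ell(x)\,dx\le\frac{\pi^2}2n(y)+C\int_M^\infty(y+x)^2\ell(x)\,dx .$$
Letting $y\to\infty$ and then $M\to\infty$ gives the matching lower bound. Thus $n(y)\sim y^2/(4\pi^2)$, which is equivalent to $\log v_n\sim-2\pi\sqrt n$. ∎

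**Proof of Theorem 4.** In this proof, constants do not depend on $I$. Put $\lambda=(I-1)s_0p$, which is positive by Theorem 2.

*Collapsed values are exponentially small.* Lemma 2(iii) gives $U\le2s_1/(I-1)$. A collapsed support point $v$ has $\mathrm P(U\le v)<1$, so $v<2s_1/(I-1)$. Also, $\{1-F(v)\}^{I-1}\ge\mathrm P(U>v)\ge1-4v/s_0$. Hence, for large $I$,
$$(I-1)F(v)\le8v/s_0. \tag{16}$$
Let $(a,b)$ be a support point with the largest collapsed value $b$. From $\Phi(a,b)\le\Phi(a,a)\le C$, we get $\log b+s_0(I-1)/(4s_1)\le C$. So $b$, $p$ and $\lambda$ are $O(e^{-cI})$.

*Regular values.* Let $\mathcal A$ be the event that $V_2,\dots,V_I$ are all regular. Then $\mathrm P(\mathcal A^c)\le\lambda/s_0$, and on $\mathcal A$ we have $U\asymp1/I$ and $T=O(1/I)$. At a regular support point $(a,v)$, (5) gives
$$v=\mathrm E\{(a+T)(1+U/v)^{-2}\}=a+\mathrm ET-2(a/v)\mathrm EU+O(I^{-2}).$$
In particular, $v=a+O(1/I)$. The law of large numbers, applied conditionally on $\mathcal A$, then shows that $IU$ and $IT$ both tend to $1/h_1$, boundedly and in probability. This proves (a). It follows that $\mathrm E(1/V\mid\text{regular})=h_1+h_2/(h_1I)+o(1/I)$, and hence
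$$\gamma:=\mathrm E\{(s_0+T)/U\mid\mathcal A\}=\kappa(I-1)+s_0h_2/h_1+1+o(1). \tag{17}$$

*The collapsed law.* Since $s$ is Lipschitz, $\mathrm P(S<s_0+t)\ge\min(ct,1)$. By Lemma 2(ii), collapsed support points have $a=s_0+O(p)$. For any such $a$, and for $\lambda v=O(b+\lambda)$,
$$\Phi(a,\lambda v)=\log(\lambda v)+\gamma+o(1)+\mathrm E\Big[\frac{a+T}{\lambda v+U};\mathcal A^c\Big].$$
The last term lies between $0$ and $2s_1/(s_0v)$. Comparing the minimizer $v=b/\lambda$ with $v=1$ gives $b=O(\lambda)$.

Let $\mu_I$ be the law of $V/\lambda$ given collapse. These laws have uniformly bounded support, and $\mu_I(0,t]\le8t$ by (16). They are thus tight on $(0,\infty)$, and (4) is finite at every limit.

Two or more of $V_2,\dots,V_I$ are collapsed with probability $O(\lambda^2)$. If only $V_j$ is collapsed, then $U=V_j\{1+O(Ib)\}$ and $T=s_0+o(1)$. Therefore, for $a=s_0+O(p)$ and locally uniformly in $v>0$,
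$$\Phi(a,\lambda v)=\log\lambda+\gamma+\Phi_{\mu_I}(v)+o(1). \tag{18}$$
By Lemma 2(i), every weak limit $\mu$ of $\mu_I$ is supported on the minimizers of $\Phi_\mu$. By (11), $\mu=\mu_\star$. This proves (c).

*The collapsed mass.* Choose collapsed support points $(a,\lambda u_I)$ with $u_I$ tending to the atom $v_1$ of $\mu_\star$. For a suitable $C$ we have $\mathrm P(S<s_0+Cp)>p$, so there is also a regular support point $(a',v')$ with $a'=s_0+O(p)$. Lemma 2(i) and part (a) give
$$\Phi(a,\lambda u_I)\le\Phi(a,v')=\log s_0+1+o(1),\qquad \Phi(a',\lambda u_I)\ge\Phi(a',v')=\log s_0+1+o(1).$$
By (18), both left sides equal $\log\lambda+\gamma+J_\star+1+o(1)$. Hence $\log\{(I-1)p\}=-\gamma-J_\star+o(1)$, and (17) gives (b). ∎

**Proof of Theorem 5.** For a fixed step function $\tilde v$, the event $z_g^2>z^2$ is a half-space in $k^2+k$ features of gene $g$. These are its bin counts and the pairwise products of its bin totals of $Y_{gi}$. The events therefore form a Vapnik–Chervonenkis class of dimension $O(k^2)=o(N)$. The null genes are i.i.d., so the uniform law of large numbers gives $R_N(z)=R(\hat\omega_N,z)+o_P(1)$. Here
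$$R(\omega,z)=\mathrm P(\tau^2\epsilon^2>z^2),\qquad \tau^2=\frac{I-1}I\cdot\frac{\sum_iS_i/V_i^2}{\sum_i1/V_i},$$
and $\epsilon$ is an independent standard normal variable. The map $R(\cdot,z)$ is weakly continuous. By Theorem 1, it suffices to show that $2z^2R(\omega,z)\to1$ uniformly on $\mathcal M$.

As $y\to\infty$, two of the $V_i$ are below $y^{-2/3}$ with probability $o(1/y)$. The event $\tau^2>y$ requires $\min V_i<s_1/y$. When that holds and the other values exceed $y^{-2/3}$, (9) gives
$$\tau^2=\{1+o(1)\}\frac{(I-1)s_0}{I\min V_i}.$$
By (3), uniformly on $\mathcal M$,
$$\mathrm P(\tau^2>y)\sim I\cdot\frac{(I-1)s_0}{Iy}\cdot\frac1{2(I-1)s_0}=\frac1{2y}.$$
Lemma 2(iii) also gives $\mathrm P(\tau^2>y)\le C/y$ for all $y>0$. Conditioning on $\epsilon$ and using dominated convergence, we obtain $2z^2R(\omega,z)\to\mathrm E\epsilon^2=1$.

Finally, let all genes be null and fix a level $\beta\in(0,1)$. For a sufficiently large fixed $z$,
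$$\mathrm P(|\epsilon|>z)\le\beta/(4z^2)\le\beta R_N(z)$$
with probability tending to one. On that event the Benjamini–Hochberg procedure makes at least one rejection, and every rejection is false. ∎

## References

Aronszajn, N. and Donoghue, W. F. (1956). On exponential representations of analytic functions in the upper half-plane with positive imaginary part. *J. Anal. Math.* **5** 321–388.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. Ser. B* **57** 289–300.

Carroll, R. J. and Wang, Y. (2008). Nonparametric variance estimation in the analysis of microarray data: A measurement error approach. *Biometrika* **95** 437–449.

Crisp, A. and Burridge, J. (1994). A note on nonregular likelihood functions in heteroscedastic regression models. *Biometrika* **81** 585–587.

Ewerhart, C. (2015). Mixed equilibria in Tullock contests. *Econom. Theory* **60** 59–71.

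Fan, J., Feng, Y. and Niu, Y. S. (2010). Nonparametric estimation of genewise variance for microarray data. *Ann. Statist.* **38** 2723–2750.

Hahn, J. and Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* **72** 1295–1319.

Korevaar, J. (2004). *Tauberian Theory: A Century of Developments.* Springer.

Nandy, S., Ling, W. and Ignatiadis, N. (2026). How does limma-trend work? An empirical partially Bayes perspective. arXiv:2605.21304.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

Ryff, J. V. (1970). Measure preserving transformations and rearrangements. *J. Math. Anal. Appl.* **31** 449–458.

Smith, J. G. (1971). The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Inform. Control* **18** 203–219.

Stahl, H. and Totik, V. (1992). *General Orthogonal Polynomials.* Cambridge Univ. Press.

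Wang, Y., Ma, Y. and Carroll, R. J. (2009). Variance estimation in the analysis of microarray data. *J. Roy. Statist. Soc. Ser. B* **71** 425–445.

Wong-Toi, E., Boyd, A., Fortuin, V. and Mandt, S. (2024). Understanding pathologies of deep heteroskedastic regression. arXiv:2306.16717.
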